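# Optimistic optimization is nearly optimal for random piecewise affine functions on every quasi-uniform planar mesh

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations are needed to minimize a random continuous piecewise affine (PWA) function of two variables with $N$ pieces. The mesh is any quasi-uniform triangulation of a square, and the feasible set is any nonempty compact subset of a central subsquare. The slopes are independent, with even densities whose negative logarithms have Hessians bounded above and below, and are conditioned on continuity and zero boundary values. They need not be Gaussian or identically distributed.

For every budget we determine the best attainable function value, up to an additive error $(\ln N)^{6/7}$ and a factor $\exp(O((\ln N)^{2/3}))$ in the budget. For comparison, the minimum over the central subsquare has order $\ln N$. The best value is given by a scalar recursion with a cutoff. It is attained by an optimistic tree search that uses the law of the function in place of a Lipschitz constant, and no adaptive algorithm does better within these tolerances. The main tool is a decoupling inequality that needs neither translation invariance nor a maximum principle.

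On the regular mesh, with identically distributed independent slope coordinates, $N^\eta$ evaluations find the exact minimizer with high probability for every $\eta>0$. On other meshes, even with standard Gaussian slopes, a 5% gap requires more than $N^{0.9}$ evaluations.

*Key words:* Piecewise affine function; optimistic optimization; average-case complexity; gradient field.

## 1 Introduction

Xu, van den Boom and De Schutter [1] apply deterministic optimistic optimization (DOO) [2] to continuous nonconvex PWA functions. Their aim is a method that remains efficient when the number $N$ of pieces is much larger than the dimension. They test it on random functions of two variables with Gaussian coefficients, stopping at a 5% gap. Their convergence bound contains a constant whose dependence on $N$ is unknown. This leaves two questions. How does the cost of minimizing such a function grow with $N$? And is optimistic search the right way to do it?

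We answer both for the model obtained by drawing independent slopes on a mesh and conditioning on continuity. (The paper [1] does not specify how continuity is imposed, and we make no claim about its particular instances.) In statistical mechanics this model is called a gradient field.

Optimistic search on random functions has been analyzed in one dimension, where polylogarithmically many evaluations suffice to approximate the optimum of Brownian motion [3]. Search on trees with independent increments was studied by Aldous [4], Pemantle [5], and Addario-Berry and Maillard [6]. The last of these proves a hardness threshold for the continuous random energy model. Legrand and Maillard [7] analyze beam search in that model and ask whether it is close to optimal.

For planar gradient fields, the literature concerns the size of the extremum. Its leading order was found in [8] for the Gaussian lattice field and in [9] for translation-invariant, uniformly convex nearest-neighbor interactions, with finer results in [10]. The non-Gaussian results build on Miller's harmonic coupling [11], which relies on homogenization. We know of no published result on the number of evaluations needed for these fields.

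Our main result, Theorem 3, covers every quasi-uniform mesh and every choice of even, uniformly convex slope potentials with bounded Hessians. In this generality there is no homogenized limit, no orthogonal decomposition into scales, and no maximum principle. Nevertheless, the optimal trade-off between evaluations and accuracy is determined, to leading order, by the one-dimensional laws of differences of cell averages. An optimistic search attains it.

Several ideas are borrowed. Cutoffs in front equations are due to Brunet and Derrida [12]. Charging an algorithm for each new subtree that it enters is the method of [5,6]. The coupling of Langevin dynamics comes from Funaki and Spohn [13], and hole filling from Widman [14]. The new step is Proposition 5, which uses the last two to compare probabilities of *rare* events, in ratio, under different boundary values.

Sections 2 and 3 set up the model and the problem. Section 4 gives the algorithm and the main theorem, which is proved in Section 5. Section 6 treats an easy and a hard family of meshes, and Section 7 concludes.

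## 2 Preliminaries

Fix $\kappa\in(0,1)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\kappa$.

**Definition 1 (Mesh)** *A mesh is a conforming triangulation $\{\mathcal P_i\}_{i=1}^N$ of $\mathcal P=[-3k,3k]^2$ whose triangles have diameter at most $1$ and inradius at least $\kappa$. The space $\mathcal H$ consists of the continuous functions that are affine on each $\mathcal P_i$ and vanish on $\partial\mathcal P$.*

**Definition 2 (Random PWA function)** *Let $V_1,\dots,V_N\in C^2(\mathbb R^2)$ be even, with $\kappa I\preceq\nabla^2V_i\preceq\kappa^{-1}I$. The random function $f\in\mathcal H$ has density proportional to $e^{-\mathcal E(f)}$, where $\mathcal E(f)=\sum_iV_i(\alpha_{(i)})$ and $\alpha_{(i)}$ is the slope of $f$ on $\mathcal P_i$.*

Since $f$ and $-f$ have the same law, $\mathbb Ef=0$. Put $T=\ln N=2\ln k+O(1)$, and assume throughout that $N$ is large. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$. A quantity is *negligible* if it is $O(N^{-s})$ for every $s$. In Sections 4 and 5 both notions are uniform over all data with the given $\kappa$.

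Write $\|\psi\|_Q^2=\int_Q|\nabla\psi|^2$ and $\|\psi\|=\|\psi\|_{\mathcal P}$. Lipschitz constants and norms of functionals refer to $\|\cdot\|$ unless stated otherwise.

*Concentration.* Let $\mu$ have density proportional to $e^{-\mathcal E-W}$, with $W$ convex and possibly with some vertex values fixed. Then every $\lambda$-Lipschitz functional $\Phi$ satisfies

$$\mu\big(e^{\theta(\Phi-\mu\Phi)}\big)\le e^{C\theta^2\lambda^2},\qquad \operatorname{Var}_\mu\Phi\le C\lambda^2. \tag{1}$$

This is the standard concentration bound for strongly log-concave measures [15].

*Averages.* Let $A_Q\psi$ be the mean of $\psi$ over a square $Q$, and let $Q^\circ$ be the $1$-neighborhood of $Q$. For squares $Q\subset Q'$ with sides $s\le s'$, every $H^1$ function in the plane satisfies

$$|A_Q\psi-A_{Q'}\psi|\le C\big(1+\ln(s'/s)\big)^{1/2}\|\psi\|_{Q'}. \tag{2}$$

If $\psi\in\mathcal H$, $x\in Q$, and $Q$ has side in $[\frac12,4]$, then also $|\psi(x)-A_Q\psi|\le C\|\psi\|_{Q^\circ}$. With Poincaré's inequality this gives $|\psi(x)|\le C\sqrt T\|\psi\|$.

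Let $q=\lceil\sqrt T\rceil$, and let $\tilde A_Q\psi$ be the mean of $\psi$ over the centers of the $q^2$ equal subsquares of $Q$. If $Q$ has side at least $\frac12$, then

$$|\tilde A_Q\psi-A_Q\psi|\le C\sqrt{\ln T}\,\|\psi\|_{Q^\circ}\qquad(\psi\in\mathcal H). \tag{3}$$

Indeed, if the subsquares have side at least $4$, apply (2) in each of them and use Cauchy–Schwarz. Otherwise $Q$ has side $O(\sqrt T)$, and (2) applies directly.

## 3 Problem statement

Let $\mathcal S=[-k/2,k/2]^2$, and let $\mathcal X\subset\mathcal S$ be nonempty and compact, for example a polytope. We consider

$$\min_{x\in\mathcal X}f(x).$$

An algorithm knows $\mathcal X$, the mesh and the $V_i$, and may be randomized. It chooses points of $\mathcal P$ adaptively and finally returns a point of $\mathcal X$. Only evaluations are counted. In our lower bounds, an evaluation reveals the entire affine piece on a triangle containing the chosen point. Our algorithm uses function values only.

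## 4 Optimistic optimization with a budget-dependent bonus

### 4.1 *Partition and bonus*

Set

$$K=\lceil T^{1/3}\rceil,\quad M=\lceil k^{1/K}\rceil,\quad m=\lceil e^{\ln^2T}\rceil,\quad \delta=\sqrt T\ln^2T,\quad \Delta=T^{6/7}.$$

Then $\ln M=(\frac12+o(1))T^{2/3}$, $(Cm)^{CK}=M^{o(1)}$, and $K\delta=o(\Delta)$.

The root cell is $\mathcal S$. Divide each cell into $M^2$ equal closed squares; its children are those that meet $\mathcal X$. Cells of depth $h$ have side $r_h=k/M^h$. The leaves have depth $K$, and $r_K\in[\frac12,1]$. For a child $w$ of $u$, define the drop

$$Y_w=A_uf-A_wf.$$

Fix $n\ge M$. For a leaf $u$, put $p_u(a)=\tilde p_u(a)=\mathbf 1\{a\le0\}$. For every other cell, put

$$\tilde p_u(a)=\min\Big\{1,\sum_{w\text{ child of }u}\mathbb E\,p_w(a-Y_w)\Big\},\qquad p_u(a)=\tilde p_u(a)\,\mathbf 1\{\tilde p_u(a)\ge1/n\}. \tag{4}$$

These deterministic functions are nonincreasing and left-continuous, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Define

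$$b(u)=\max\{a:p_u(a)>0\},\qquad a_n=\max\{a:p_{\mathcal S}(a)\ge1/M\}.$$

The bonus $b(u)$ replaces the term $\nu\rho^h$ of DOO. Informally, it is the largest further drop inside $u$ that is likely enough to be worth looking for with $n$ evaluations. For Gaussian slopes, each $Y_w$ is normal, and its variance is found by solving one linear system.

### 4.2 *The algorithm*

We estimate drops on slightly displaced squares, so that the inside of a cell stays unobserved until the cell is expanded. For a cell $u$ of depth $h$, put $u^-=u+(2r_h,0)$ and $u^+=u+(2mr_h,0)$. For a child $w$ of $u$, put

$$X_w=\tilde A_{u^-}f-\tilde A_{w^+}f,\qquad D(w)=D(u)+X_w,\qquad D(\mathcal S)=0.$$

The *color* of a cell is its position in the $M\times M$ grid of its parent, reduced modulo $4m$ in both coordinates. Its *signature* is the list of the colors of its non-root ancestors and itself.

**Algorithm 1**

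> **Given:** a bonus function $b$ and a width $J$
> Retain the root.
> **for** $h=1$ to $K$ **do**
> &emsp;Compute $D(w)$ for all children $w$ of the retained cells of depth $h-1$.
> &emsp;For each signature, retain the $J$ children with the largest scores $D(w)+b(w)$, or all of them if there are fewer. Break ties in a fixed order.
> **end for**
> **Return** a point of $\mathcal X$ in the retained leaf with the largest $D$.

The number of evaluations is at most $K(4m)^{2K}JM^2\cdot2q^2\le JM^3/2$.

**Theorem 3** *Let $f$ be as in Definition 2, let $\mathcal X\subset\mathcal S$ be nonempty and compact, and let $n\ge M$.*

*(i) With the bonus from (4) and $J=\lceil nM^3\rceil$, Algorithm 1 uses at most $nM^6$ evaluations. W.h.p. it returns $x$ with $f(x)\le-a_n+\Delta$.*

*(ii) Every algorithm that uses at most $n/M$ evaluations returns w.h.p. a point $x$ with $f(x)\ge-a_n-\Delta$.*

*(iii) W.h.p. $|\min_{\mathcal X}f+a_{N^2}|\le\Delta$. If $\mathcal X=\mathcal S$, then $cT\le a_n\le CT$.*

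Thus Algorithm 1 matches any competitor to within $2\Delta$, using at most $M^7\le\exp(4T^{2/3})=N^{o(1)}$ times its budget. When $\mathcal X=\mathcal S$, this additive loss is a relative error of $O((\ln N)^{-1/7})$.

## 5 Optimality for random PWA functions

### 5.1 *Decoupling of scales*

In Lemma 4 and Proposition 5, $Q_\rho$ is the closed square of half-width $\rho$ about a fixed center. We assume $1\le r\le R/100$ and $Q_{R+1}\subset\mathcal P$. The functional $W$ is convex and $C^2$, has bounded second derivatives, and depends only on $\nabla f$ on $Q_r$.

**Lemma 4** *Let $\mu,\mu'$ have densities proportional to $e^{-\mathcal E-W-\ell}$ and $e^{-\mathcal E-W-\ell'}$ on a common set of free vertices that includes all vertices in $Q_R$. The other vertex values are fixed, possibly differently for the two laws. Suppose that $\ell,\ell'$ are linear and that $\ell-\ell'$ involves no vertex in $Q_R$.*

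*There are $\gamma=\gamma(\kappa)>0$ and a coupling $(f,f')$ for which $\xi=f-f'$ satisfies*

$$\mathbb E\|\xi\|_{Q_r}^2\le C(r/R)^{2\gamma}\min\Big\{\mathbb E\|\xi\|_{Q_R}^2,\ \max_{\text{vertices }z\in Q_R}\mathbb E\,\xi(z)^2\Big\}.$$

*If the fixed values agree, then also $\mathbb E\|\xi\|^2\le C\|\ell-\ell'\|^2$.*

**PROOF.** Run the two Langevin diffusions on the free vertex values with the same Brownian motions. By strong convexity the pair has a stationary law, whose marginals are $\mu$ and $\mu'$. The noise cancels in $\xi$, so at every free vertex

$$\dot\xi(z)=-\partial_z(\mathcal E+W)(f)+\partial_z(\mathcal E+W)(f')-\partial_z(\ell-\ell').$$

If the fixed values agree, stationarity of $\sum_z\xi(z)^2$ gives $c\,\mathbb E\|\xi\|^2\le\mathbb E|(\ell-\ell')(\xi)|$. This proves the last claim.

Let $4r\le\rho\le R/4$. Take a $(1/\rho)$-Lipschitz cutoff $\eta$ with values in $[0,1]$, equal to $1$ on $Q_\rho$ and to $0$ outside $Q_{2\rho}$. Define the weighted mean

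$$\bar\xi=\frac{\sum_z\eta(z)^2\xi(z)}{\sum_z\eta(z)^2},$$

and let $\zeta\in\mathcal H$ have vertex values $\eta^2(\xi-\bar\xi)$. These values sum to zero. Hence the time derivative of $\frac12\sum_z\eta^2(\xi-\bar\xi)^2$ equals $\sum_z\zeta(z)\dot\xi(z)$, and by stationarity it has mean zero.

The term $\ell-\ell'$ contributes nothing to this sum. Since $\nabla\zeta=\nabla\xi$ on $Q_r$, the contribution of $W$ is $-\langle\nabla W(f)-\nabla W(f'),f-f'\rangle\le0$. Using a subscript $i$ for gradients on $\mathcal P_i$, we obtain

$$\mathbb E\sum_i\big(\nabla V_i(\nabla_if)-\nabla V_i(\nabla_if')\big)\cdot\nabla_i\zeta\le0.$$

Let $\eta_i$ and $s_i$ be the maxima of $\eta$ and $|\xi-\bar\xi|$ over the vertices of $\mathcal P_i$. Then

$$\nabla_i\zeta=\eta_i^2\nabla_i\xi+O(\eta_is_i/\rho).$$

The error vanishes outside the set $\mathcal A$ of triangles on whose vertices $\eta$ is not constant. The Hessian bounds on $V_i$ now give

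$$\mathbb E\sum_i\eta_i^2|\nabla_i\xi|^2\le\frac C\rho\,\mathbb E\sum_{i\in\mathcal A}\eta_i|\nabla_i\xi|\,s_i. \tag{5}$$

Put $F(\rho)=\mathbb E\sum_{\mathcal P_i\subset Q_\rho}|\nabla_i\xi|^2$. The triangles of $\mathcal A$ lie in $Q_{3\rho}$ but not in $Q_\rho$. Poincaré's inequality gives $\mathbb E\sum_{\mathcal A}s_i^2\le C\rho^2F(4\rho)$. So (5) implies

$$F(\rho)^2\le C\big(F(4\rho)-F(\rho)\big)F(4\rho),$$

and therefore $F(\rho)\le(1-c)F(4\rho)$. Iteration yields $F(4r)\le C(r/R)^{2\gamma}F(R/4)$.

Clearly $F(R/4)\le C\,\mathbb E\|\xi\|_{Q_R}^2$. Cauchy–Schwarz in (5), with $\rho=R/4$, also gives

$$F(R/4)\le CR^{-2}\,\mathbb E\sum_{\mathcal A}s_i^2\le C\max_{z\in Q_R}\mathbb E\,\xi(z)^2.\qquad\square$$

For vertex values $\omega$ outside $Q_R$, let $\mu^\omega$ be the conditional law of $f$. Call $\omega$ *good* if $|\mu^\omega(f(z))|\le T^2$ at every vertex $z\in Q_R$. By (1), Jensen's inequality and a union bound, $\omega$ is good except with negligible probability.

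**Proposition 5** *Suppose that $W$ is $\lambda$-Lipschitz with respect to $\|\cdot\|_{Q_r}$. For all good $\omega,\omega'$,*

$$\big|\ln\mu^\omega(e^{-W})-\ln\mu^{\omega'}(e^{-W})\big|\le C\lambda\big(T^2+\lambda\sqrt T\big)(r/R)^\gamma.$$

**PROOF.** For $t\in[0,1]$, let $\mu_t^\omega$ be proportional to $e^{-tW}\mu^\omega$. By (1), $f(z)$ has variance at most $CT$ under this law, and

$$\Big|\frac d{dt}\mu_t^\omega(f(z))\Big|=|\operatorname{Cov}(f(z),W)|\le C\lambda\sqrt T.$$

Hence $\mu_t^\omega(f(z)^2)^{1/2}\le C(T^2+\lambda\sqrt T)$, and the same holds for $\omega'$. Lemma 4, applied to $tW$, bounds $|\mu_t^\omega W-\mu_t^{\omega'}W|$ by the asserted right-hand side. Finally,

$$\ln\mu^\omega(e^{-W})=-\int_0^1\mu_t^\omega W\,dt.\qquad\square$$

### 5.2 *Chains of cells*

For a cell $u$ of depth $h\ge1$, let $U_u$ be the concentric closed square of half-width $mr_h$. Let $\mathcal G_u$ be generated by the vertex values outside $U_u$, and let $\mathcal G_{\mathcal S}$ be trivial. These $\sigma$-fields increase along every branch.

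**Lemma 6** *Let $\mathcal C$ be a set of cells with the same depth $h\ge1$ and the same signature. Condition on all vertex values outside $\bigcup_{u\in\mathcal C}U_u$.*

*(a) The values inside the different $U_u$ are independent, each with its conditional law given $\mathcal G_u$.*

*(b) The conditioning determines $X_w$ for every cell $w$ whose signature is an initial segment of that of $\mathcal C$, including the full signature.*

*(c) For every proper descendant $w$ of $u\in\mathcal C$, the vertex values inside $U_u$ determine $X_w$.*

**PROOF.** The centers of distinct cells of this signature differ by at least $4mr_h$ in some coordinate. So no triangle meets two of the squares $U_u$, and (a) follows from the form of $\mathcal E$.

For $w$ of this signature, the square $w^+$ and the square $u^-$ of its parent $u$ are at distance greater than $1$ from all these neighborhoods. The neighborhoods are nested along branches, so (b) follows by induction on $h$.

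All points used below $u$ lie within $3r_h$ of its center in each coordinate, which proves (c). □

By (2) and (3), the functional $X_w-Y_w$ has norm at most $C\ln T$. Each $D(w)$ therefore has norm at most $C\sqrt T+CK\ln T\le C\sqrt T$. By (1), outside an event of negligible probability,

$$|X_w-Y_w|\le\delta/2\ \text{ for all non-root }w,\qquad |f(x)+D(v)|\le K\delta\ \text{ for all leaves }v\text{ and }x\in v. \tag{6}$$

An *error term* $e_u$ is a nonnegative $\mathcal G_u$-measurable variable with negligible mean. It may change from line to line, but never depends on the level $a$ or the function $\varphi$ below. There are $O(N)$ cells, so sums of error terms over all cells still have negligible mean.

**Lemma 7** *For a child $w$ of $u$ and every nondecreasing $\varphi:\mathbb R\to[0,1]$,*

$$\mathbb E[\varphi(X_w-\delta)\mid\mathcal G_u]\le2\,\mathbb E\varphi(Y_w)+e_u,\qquad \mathbb E[\varphi(X_w+\delta)\mid\mathcal G_u]\ge\tfrac12\,\mathbb E\varphi(Y_w)-e_u.$$

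**PROOF.** It suffices to treat indicators of half-lines, with an error independent of the endpoint. For the root the claim follows from (6), so let $u$ have depth $h\ge1$.

Put $\sigma(y)=1/(1+e^{-T^2y})$. For any real $x$, the functional $W=-\ln\sigma(X_w-x)$ is convex. By (2) and (3), it satisfies the assumptions of Proposition 5 with $r=3r_h$, $R=mr_h$ and $\lambda=CT^{5/2}$. The resulting bound is $CT^{11/2}m^{-\gamma}=o(1)$.

Average over $\omega'$. For good $\omega$, the quantities $\mu^\omega(\sigma(X_w-x))$ and $\mathbb E\sigma(X_w-x)$ agree within a factor $2$, up to a negligible additive term. Moreover,

$$\mathbf 1\{y\ge1\}-e^{-T^2}\le\sigma(y)\le\mathbf 1\{y\ge-1\}+e^{-T^2}.$$

Together with (6) and $\delta/2\ge2$, this proves both inequalities. The indicator that $\omega$ is not good is included in $e_u$. □

Call $(p_u,b(u))_u$ a *subsolution* if the following conditions hold:

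- each $p_u:\mathbb R\to[0,1]$ is nonincreasing, at least $1/n$ on $(-\infty,b(u)]$, and zero beyond $b(u)$;
- at the leaves, $p_u(a)=\mathbf 1\{a\le0\}$;
- at all other cells, $p_u(a)\le\sum_w\mathbb E\,p_w(a-Y_w)$.

The solution of (4) is a subsolution.

For $u$ of depth $h$, let $L_u^\pm(a)$ be the event that some chain $u=w_h\supset\dots\supset w_K$ satisfies

$$D(w_i)-D(u)+b(w_i)\ge a\pm(i-h)\delta\qquad(h<i\le K).$$

For a leaf this is the sure event. For any other cell, writing $a_w=a\pm\delta-X_w$,

$$L_u^\pm(a)=\bigcup_{w\text{ child of }u}\big(\{a_w\le b(w)\}\cap L_w^\pm(a_w)\big). \tag{7}$$

**Lemma 8** *(a) For the solution of (4), every non-leaf cell $u$ and all $a$,*

$$\mathbb P(L_u^+(a)\mid\mathcal G_u)\le2^K\tilde p_u(a)+e_u.$$

*(b) For any subsolution, every cell $u$ and all $a$,*

$$\mathbb P(L_u^-(a)\mid\mathcal G_u)\ge M^{-5/2}p_u(a)-e_u.$$

**PROOF.** Put $\pi_u^\pm(a)=\mathbf 1\{a\le b(u)\}\,\mathbb P(L_u^\pm(a)\mid\mathcal G_u)$. At the leaves, $\pi_u^\pm=p_u$. We use backward induction on the depth $h$ of $u$.

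(a) Suppose $\pi_w^+\le2^{K-h-1}p_w+e_w$ for the children of $u$. Each $X_w$ is $\mathcal G_w$-measurable. So (7), a union bound and Lemma 7 give

$$\mathbb P(L_u^+(a)\mid\mathcal G_u)\le\sum_w\mathbb E[\pi_w^+(a_w)\mid\mathcal G_u]\le2^{K-h}\sum_w\mathbb E\,p_w(a-Y_w)+e_u.$$

The probability is also at most $1$, so it is at most $2^{K-h}\tilde p_u(a)+e_u$. This proves the claim for $u$, and gives $\pi_u^+\le2^{K-h}p_u+e_u$.

(b) Put $\vartheta=1/(64m^2)$. We show that $\pi_u^-\ge\vartheta^{K-h}M^{-2}p_u-e_u$. This suffices, because $\vartheta^K\ge M^{-1/2}$.

We may assume $a\le b(u)$. Choose a color class $\mathcal C$ of children such that

$$\sum_{w\in\mathcal C}\mathbb E\,p_w(a-Y_w)\ge\frac{p_u(a)}{16m^2}.$$

Put $z_w=\vartheta^{K-h-1}M^{-2}p_w(a_w)$. There are at most $M^2$ children, so $\sum_{\mathcal C}z_w\le1$.

Condition as in Lemma 6. The events in (7) with $w\in\mathcal C$ become independent, with probabilities at least $z_w-e_w$. Their union therefore has conditional probability at least

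$$1-\prod_{\mathcal C}(1-z_w)-\sum_{\mathcal C}e_w\ \ge\ \tfrac12\sum_{\mathcal C}z_w-\sum_{\mathcal C}e_w.$$

Taking expectations given $\mathcal G_u$ and applying Lemma 7 completes the induction. □

### 5.3 *Performance of the algorithm*

The next proposition contains Theorem 3(i).

**Proposition 9** *Let $(p_u,b(u))_u$ be a subsolution with $p_{\mathcal S}(a)\ge1/M$. Algorithm 1 with bonus $b$ and width $J\ge nM^3$ returns w.h.p. a point $x$ with $f(x)\le-a+\Delta$.*

**PROOF.** Define

$$\Phi=\max_{w_1\supset\dots\supset w_K}\ \min_{1\le i\le K}\big(D(w_i)+b(w_i)+i\delta\big).$$

Lemma 8(b) at the root gives $\mathbb P(\Phi\ge a)\ge M^{-4}$. The functional $\Phi$ is $C\sqrt T$-Lipschitz. By (1), $\mathbb E\Phi\ge a-C\sqrt{T\ln M}$. A second use of (1) gives $\Phi\ge a'$ w.h.p., for a deterministic $a'=a-O(T^{5/6})$.

Call a cell $w$ of depth $i\ge1$ *promising* if $D(w)+b(w)\ge a'-i\delta$. Call it *successful* if it starts a chain of promising cells that ends at a leaf. If $\Phi\ge a'$, the root has a successful child.

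Fix a depth $i$ and a signature, and condition as in Lemma 6 on the outside of the neighborhoods of all cells of that signature. By Lemma 6(b), this determines which of these cells are retained, and their scores. A promising cell $w$ is successful exactly when $L_w^-(a'-i\delta-D(w))$ occurs. These events are conditionally independent. By Lemma 8(b), each has probability at least $M^{-5/2}/n-e_w$.

Thus the probability that $J$ promising cells of this signature are retained, and none is successful, is at most $e^{-\sqrt M}$ plus a negligible term. There are at most $M$ pairs of a depth and a signature. So w.h.p. this happens for none of them.

Now proceed by induction on the depth. A successful child of a retained cell is either retained itself, or is displaced by $J$ cells of its signature with scores at least as large. Those cells are promising, so one of them is successful. Hence a successful cell is retained at every depth.

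The returned leaf therefore has $D\ge a'-K\delta$. By (6), $f(x)\le-a'+2K\delta\le-a+\Delta$. □

### 5.4 *Lower bound for all algorithms*

**PROOF of Theorem 3(ii).** Count the returned point as one more evaluation. Say that a non-root cell $u$ is *touched* if some evaluation reveals a vertex in $U_u$. Each evaluation touches at most $CKm^2$ cells.

Whether $u$ is ever touched is determined by $\mathcal G_u$ and the algorithm's own randomness. Indeed, until $u$ is first touched, every answer is $\mathcal G_u$-measurable.

Put $a=a_n+1$. For $u$ of depth $1\le h<K$, define

$$a_u=a+h\delta-D(u),\qquad B_u=\{a_u>b(u)\}\cap L_u^+(a_u).$$

The variable $a_u$ is $\mathcal G_u$-measurable, and $a_u>b(u)$ implies $\tilde p_u(a_u)<1/n$. Lemma 8(a) gives $\mathbb P(B_u\mid\mathcal G_u)\le2^K/n+e_u$. Hence

$$\mathbb P(B_u\text{ occurs for some touched }u)\le\frac{2^K}{n}\Big(\frac nM+1\Big)CKm^2+o(1)=o(1). \tag{8}$$

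Also $\tilde p_{\mathcal S}(a)<1/M$, so

$$\mathbb P(L_{\mathcal S}^+(a))\le2^K/M+o(1)=o(1). \tag{9}$$

Suppose that (6) holds and the returned point satisfies $f(x)<-a_n-\Delta$. A leaf $v$ containing $x$ then has $D(v)\ge a+K\delta$, and all its non-root ancestors are touched.

If each such ancestor $u$, of depth $h$, satisfies $D(u)+b(u)\ge a+h\delta$, then $L_{\mathcal S}^+(a)$ occurs. Otherwise $B_u$ occurs for the deepest ancestor that violates this inequality. By (8) and (9), both alternatives have probability $o(1)$. □

**PROOF of Theorem 3(iii).** One evaluation in every triangle determines the exact minimum. The first claim therefore follows from (i) and (ii) with $n=N^2$. By (1), $\max|f|\le CT$ w.h.p., so (i) gives $a_n\le CT$.

Let $\mathcal X=\mathcal S$, and let $w$ be a child of $u$. Interpolating a logarithmic cutoff between the scales of $w$ and $u$ gives, for each $y>0$, a function $\psi\in\mathcal H$ with

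$$A_u\psi-A_w\psi\ge y,\qquad \|\psi\|^2\le Cy^2/\ln M.$$

We have $\mathcal E(f+\psi)+\mathcal E(f-\psi)\le2\mathcal E(f)+C\|\psi\|^2$. Integrate the corresponding inequality between densities over $\{Y_w\ge0\}$, which has probability at least $\frac12$. Cauchy–Schwarz then gives

$$\mathbb P(Y_w\ge y)\ge\tfrac14e^{-Cy^2/\ln M}.$$

For $y=c\ln M$ with $c$ small, this is at least $M^{-2}$. Induction in (4) yields $p_u(a)=1$ for $a\le(K-h)c\ln M$. Since $K\ln M=T/2+O(1)$, the claim follows. □

## 6 Examples

In this section $\mathcal X=\mathcal S$.

### 6.1 *The regular mesh*

Let $k$ be an integer. Divide $\mathcal P$ into squares of side $\frac12$, and cut them along parallel diagonals. This is an edgewise subdivision of the two triangles that make up $\mathcal P$. Let $V_i(\alpha)=V(\alpha_1)+V(\alpha_2)$, for a fixed even $V\in C^2(\mathbb R)$ with $\kappa\le V''\le\kappa^{-1}$. The vertex values then form a nearest-neighbor gradient field.

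We use the following known facts about the corresponding infinite-volume ergodic Gibbs measure $\mu_\infty$ with zero mean slope. Its conditional laws in finite squares are the laws $\mu^\omega$, and it satisfies (1) for linear functionals of the gradient [13,16]. Moreover, there is $g=g(V)>0$ such that, for every $\Psi\in C_c^\infty(\mathbb R^2)$,

$$\int r^{-1}(\nabla\Psi)(y/r)\cdot\nabla f(y)\,dy\ \Longrightarrow\ \mathcal N\Big(0,\ 2\pi g\int|\nabla\Psi|^2\Big)\qquad(r\to\infty). \tag{10}$$

This is the central limit theorem of Naddaf and Spencer [17]. The limit is isotropic by lattice symmetry.

**Lemma 10** *Fix $\theta,\theta'\in\mathbb R$. Uniformly over cells $u\supset w\supset v$ of depths $h<h'\le h''$,*

$$\ln\mathbb E\,e^{\theta(A_uf-A_wf)+\theta'(A_wf-A_vf)}=\tfrac g2\big(\theta^2(h'-h)+\theta'^2(h''-h')\big)\ln M+o\big((h''-h)\ln M\big).$$

**PROOF.** Fix a smooth radial probability density supported in $1<|y|<2$. Let $R_i$ be the average of $f$ against this density, dilated by $2^i$ and centered at the center of $v$. Put $Z_i=R_{i+1}-R_i$. Then $Z_i=\int G_i\cdot\nabla f$, where $G_i$ is a radial gradient field with bounded $L^2$ norm, supported at distances between $2^i$ and $2^{i+2}$ from the center.

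Up to a functional of bounded norm, the exponent in the lemma equals $\sum_{i\in I}t_iZ_i$. Here $I$ is an interval of length $(h''-h)\log_2M+O(1)$, and $t_i$ equals $\theta'$ on its first part and $\theta$ on the rest. By the covariance bound implied by (1), the omitted functional changes the logarithm by $O(\sqrt{|I|})$.

Put $\Lambda(t)=\ln\mathbb E\exp\sum_it_iZ_i$. Its second derivatives are covariances under a linearly tilted law. For $i'$ larger than $i$ by a sufficiently large constant, apply Lemma 4 to this law and its further tilt by $\varepsilon Z_{i'}$. Take $W=0$, $r=2^{i+2}$ and $R=2^{i'-2}$. The mean of $Z_i$ changes by at most $C\varepsilon2^{-\gamma(i'-i)}$. Letting $\varepsilon\to0$, and using (1) for nearby indices, we get

$$|\partial_i\partial_{i'}\Lambda(t)|\le C2^{-\gamma|i-i'|}\qquad\text{for all }t.$$

Consequently, splitting an index interval in two and adding the two values of $\Lambda$ makes an error $O(1)$.

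Split $I$ into blocks of a fixed length $L$ on which $t_i$ is constant, leaving $O(L)$ indices over. The total splitting error is $O(|I|/L+1)$. The leftover indices and the blocks with scales outside $[m,k/m]$ contribute $O(\ln m+L)=o(|I|)$.

For each remaining block, apply Proposition 5 with linear $W$ and $R=k$. Take $\omega$ from our field and $\omega'$ from $\mu_\infty$, pinned at a vertex just outside $Q_R$. Both are good w.h.p., and the exceptional events contribute $o(1)$ by (1) and Cauchy–Schwarz. So the block has the same log-Laplace transform under both laws, up to $o(1)$.

On a block, $\sum_iG_i$ has magnitude $1/(2\pi\varrho)$ at distance $\varrho$ from the center, except at the two end scales. Hence $2\pi\int|\sum_iG_i|^2=L\ln2+O(1)$. By (10) and the uniform integrability given by (1), the block contributes $\frac12t_i^2gL\ln2+O(1)$. Let $N\to\infty$ and then $L\to\infty$. □

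**Theorem 11** *On the regular mesh, with $V$ as above, run Algorithm 1 with $b\equiv0$.*

*(i) With $J=M^4$, it uses at most $\exp(4(\ln N)^{2/3})$ evaluations and returns $x$ with $f(x)/\min_{\mathcal S}f\to1$ in probability. Moreover, $\min_{\mathcal S}f/\ln N\to-\sqrt g$ in probability.*

*(ii) Fix $\eta>0$, take $J=\lceil N^\eta\rceil$, and finally evaluate all mesh vertices in the retained leaves. This uses $N^{\eta+o(1)}$ evaluations, and w.h.p. the best of these vertices is an exact minimizer.*

Neither procedure uses $V$ or a Lipschitz constant. The limit of the minimum recovers the law of large numbers of [9].

**PROOF.** (i) Fix $y<2\sqrt g$. By Lemma 10 and the Gärtner–Ellis theorem [18], $\mathbb P(Y_w\ge y\ln M)\ge M^{-2}$ for all $w$ when $N$ is large. Hence

$$b(u)=(K-h)y\ln M,\qquad p_u(a)=\mathbf 1\{a\le b(u)\}$$

is a subsolution with $n=M$. This bonus depends only on the depth, so it produces the same run as $b\equiv0$. Proposition 9 gives $f(x)\le-yT/2+o(T)$ w.h.p.

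Put $S(w)=A_{\mathcal S}f-A_wf$ and $\theta=2/\sqrt g$. For every real $s$, Lemma 10 and Markov's inequality give

$$\mathbb E\,\#\{w\text{ of depth }h:\ S(w)\ge2\sqrt g\,h\ln M+s\}\le e^{-\theta s+o(T)}. \tag{11}$$

Taking $h=K$ and $s=\varepsilon T$, and using (6), shows that $\min_{\mathcal S}f\ge-(\sqrt g+o(1))T$ in probability. Now let $y\uparrow2\sqrt g$.

(ii) Fix $\varepsilon,\varepsilon'>0$ and a depth $h\ge1$. Consider the leaves $v$, with ancestor $w$ at depth $h$, such that

$$S(v)\ge2\sqrt g\,K\ln M-\varepsilon'T,\qquad S(w)\le2\sqrt g\,h\ln M-\varepsilon T.$$

Apply Lemma 10 to $\theta S(v)-\lambda S(w)$ with $\lambda=2\varepsilon/g$. The expected number of these leaves is at most

$$\exp\big(\tfrac g2\lambda^2h\ln M-\lambda\varepsilon T+\theta\varepsilon'T+o(T)\big)\le\exp\big((-\varepsilon^2/g+\theta\varepsilon'+o(1))T\big).$$

Choose $\varepsilon'<\varepsilon^2/(g\theta)$, and take a union bound over $h$. By (i), w.h.p. the leaf containing a minimizing vertex satisfies the first inequality. So each of its ancestors $w$, of depth $h$, satisfies $S(w)>2\sqrt g\,h\ln M-\varepsilon T$.

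By (6), $D=S+o(T)$ uniformly. By (11), w.h.p. at most $N^{2\theta\varepsilon+o(1)}$ cells at any depth have a score as large as that of this ancestor. If $2\theta\varepsilon<\eta$, no ancestor is discarded. □

### 6.2 *A hard mesh*

The dependence on the mesh in Theorem 3 is essential.

**Proposition 12** *For every $\varepsilon>0$ there are $\kappa>0$ and a sequence of meshes with the following property. Let $V_i(\alpha)=|\alpha|^2/2$ for all $i$, and fix $\beta\in[0,1]$. Every algorithm with at most $N^\beta$ evaluations returns w.h.p. a point $x$ with*

$$f(x)/\min_{\mathcal S}f\le\sqrt\beta+\varepsilon.$$

Since $\sqrt{0.9}<0.949$, a 5% gap can require more than $N^{0.9}$ evaluations. With the same slope law on the regular mesh, it requires $N^{o(1)}$.

**PROOF.** Fix a small $s>0$ and a large integer $\nu$. Choose $k$ and an integer $B=k^{s+o(1)}$ such that $6k/B$ is an odd integer. Cut each axis into intervals of length $B$. Subdivide these intervals alternately with steps $1/(2\nu)$ and $1/2$, starting with the finer step. Cut the resulting rectangles along parallel diagonals.

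Call the products of two coarse intervals *islands*. Let $\Omega$ be the complement of their interiors. Triangles in $\Omega$ have area at most $1/(8\nu)$, so $\mathcal E(\psi)\ge4\nu\|\psi\|_\Omega^2$.

Every island is surrounded by a frame of width $B/2$ in $\Omega$. Hence $\psi|_\Omega$ has an $H^1$ extension across the islands with energy at most $C_0\|\psi\|_\Omega^2$, for an absolute constant $C_0$. By (2), every vertex $z\in\Omega$ satisfies

$$\psi(z)^2\le(C_1T+C_\nu)\|\psi\|_\Omega^2,$$

where $C_1$ is absolute and $C_\nu$ depends only on $\nu$. Thus $\operatorname{Var}f(z)=O(T/\nu)$. W.h.p. $\max_\Omega|f|\le C_2T/\sqrt\nu$, with $C_2$ absolute.

Given $f|_\Omega$, the function on each island is a discrete harmonic extension plus an independent zero-boundary Gaussian lattice field. The maximum principle bounds the extension by $\max_\Omega|f|$. The lattice field has variance at most $\sigma^2\ln B+O(1)$, with equality at the center, for an absolute $\sigma>0$ [19].

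There are $N^{1-s+o(1)}$ islands in $\mathcal S$. Considering only their centers gives, in probability,

$$-\min_{\mathcal S}f\ge\big(\sigma\sqrt{s(1-s)}-C_2/\sqrt\nu-o(1)\big)T.$$

Reveal $f|_\Omega$ to the algorithm for free. Counting its output, it enters at most $N^\beta+1$ islands. The lattice field of each newly entered island is independent of everything seen before, and has $N^{s+o(1)}$ vertices. A Gaussian union bound gives, in probability,

$$-f(x)\le\big(\sigma\sqrt{s(\beta+s)}+C_2/\sqrt\nu+o(1)\big)T.$$

Choose $s$ small and then $\nu$ large. □

## 7 Conclusions

For planar random PWA functions with even, uniformly convex slope potentials of bounded Hessian, optimistic search is optimal on every quasi-uniform mesh. The tolerances are a factor $N^{o(1)}$ in the budget and a lower-order additive error. The recursion (4) gives both the attainable value and the bonus that attains it. The number of pieces alone does not determine the difficulty: for the same slope law, a 5% gap costs $N^{o(1)}$ evaluations on one mesh and more than $N^{0.9}$ on another.

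The results count evaluations and do not charge for computing the bonus. On general meshes they require the law of $f$, and they concern approximate minimization. The complexity of exact minimization on such meshes remains open, as does the case of slope potentials that are not uniformly convex.
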